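# LOSSLESS CONSISTENT CLUSTERING WITH ONE SPARE CENTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consistent clustering maintains good centers for a growing dataset while rarely introducing new ones. Known offline-to-online conversions lose a factor of at least $1+\varepsilon$, and their recourse diverges as $\varepsilon\to0$. This divergence is unavoidable even for one center on a line. We ask how many spare centers remove it. For Euclidean $k$-means, the answer is one. Given any online sequence of $k$-means solutions, our deterministic polynomial-time conversion uses $k+s$ centers, for any $1\le s\le k$, and never costs more than the current solution in that sequence. On $n$ points with a polynomial range of costs, its total recourse is $O(k^3\log^3 n/s)$, independently of the dimension. The cubic dependence is optimal. For $s\le k/4$, matching the optimal $k$-means cost at every step requires recourse $\Omega(k^3\log n/s)$, even with advance knowledge of the stream. When centers must come from a prescribed finite set, the threshold moves to exactly $2k+1$ centers. With $2k$ centers, recourse can be polynomial in $n$. With $2k+1$ centers and integer costs, a randomized algorithm has expected recourse $k^3$ times logarithmic factors.

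## 1 INTRODUCTION

Cluster centers often outlive the computation that produced them. They name prototypes, address shards, and define codebooks, so replacing one has a price. Consistent clustering measures this price by center recourse, the number of centers introduced while points arrive (Lattanzi & Vassilvitskii, 2017).

Existing conversions obtain low recourse by giving up some quality. From an offline $\alpha$-approximation, Chan et al. (2025) obtain the factor $(1+\varepsilon)\alpha^2$. Anonymous (2027) improves it to $(1+\varepsilon)\alpha$ with a deletion rule that spends a cost budget to free center slots. That paper also shows that the loss cannot vanish: one mean on consecutive integers already needs recourse of order $\varepsilon^{-1/2}\log(1+n\sqrt\varepsilon)$. Its zero-slack output stabilizer loses nothing against a given trajectory, but guarantees only that recourse does not increase.

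We study the reverse exchange. If accuracy can buy center slots, how many slots buy back all of the accuracy? Call an output *lossless* if its cost never exceeds that of the solver's current $k$ centers. This requirement matters most in high dimension, where noise dominates the objective and a factor $1+\varepsilon$ can exceed the entire benefit of clustering.

High dimension is also the difficulty. On $n$ orthonormal vectors, the optimal $k$-means cost is $n-k$. A spare center saves only a $1/(n-k)$ fraction of it, and so cannot pay for any useful multiplicative allowance.

**Our contributions.** One spare center suffices for Euclidean $k$-means. With $s\le k$ spare centers, our conversion is lossless with recourse $\widetilde O(k^3/s)$. It runs in polynomial time and accepts any solver, including a heuristic. A large saving from the spare centers protects the output against later arrivals. A small saving certifies that no cluster has a direction of large variance, which limits how quickly another solution can overtake the output.

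For $s\le k/4$, we prove a lower bound that matches up to logarithmic factors. One spare center requires cubic recourse, and $k/4$ spare centers still require quadratic recourse. This separates lossless clustering from $(1+\varepsilon)$-approximation, where nearly linear recourse is possible for each fixed $\varepsilon$.

Finally, we determine the threshold for $(k,z)$-clustering over a finite facility set. There, $2k$ centers do not suffice and $2k+1$ do.

## 2 RELATED WORK

**Recourse with $k$ centers.** Lattanzi & Vassilvitskii (2017) and Guo et al. (2021) obtain constant approximation with recourse $\widetilde O(k^2)$. Fichtenberger et al. (2021) reach $\widetilde O(k)$ for $k$-median. The closest results to ours are the conversions of Chan et al. (2025) and Anonymous (2027). Our lossless requirement is the cost condition of the latter's zero-slack stabilizer, and our refresh test resembles its LAZYMEAN rule.

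**Additional centers.** Liberty et al. (2016) open extra centers to approximate $k$-means online. Ackerman & Dasgupta (2014) use them to detect cluster structure incrementally. Buchbinder et al. (2025) use them to compete with the recourse of an offline $\beta$-approximate trajectory, at quality $O(\beta)$. In online learning, Bhaskara et al. (2023) show that the better of two probed actions gives regret independent of the horizon. We know of no earlier polylogarithmic recourse bound for matching the optimal clustering cost on every prefix.

**Techniques.** Splitting a cluster along its principal direction appears in Boley (1998). Spectral control of the means of overlapping clusters follows Kumar & Kannan (2010), Awasthi & Sheffet (2012), and Bhattacharyya et al. (2020). Our nets use the greedy disjoint-ball rule of Mettu & Plaxton (2003), and our potential telescopes as in follow-the-leader analyses (Kalai & Vempala, 2005). The lower bound combines limited independence (Joffe, 1974) with the facility-location dual (Jain & Vazirani, 2001). The finite-facility algorithm uses random survivors as in uniform task systems (Borodin et al., 1992).

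## 3 MODEL AND MAIN RESULTS

Records $(p_t,w_t)$ with $p_t\in\mathbb R^d$ and $w_t\ge1$ arrive for $t=1,\dots,n$. For a set $I$ of record indices, let $w(I)$ be its weight and $\mu(I)$ its weighted mean. Define
$$F_I(C)=\sum_{\tau\in I}w_\tau\operatorname{dist}(p_\tau,C)^2,\qquad F_t=F_{[1,t]},\qquad \mathrm{OPT}_t=\min_{1\le|C|\le k}F_t(C).$$
With record $t$, the algorithm receives a nonempty *reference solution* $A_t$ of at most $k$ centers. It must output $C_t\subset\mathbb R^d$ with $F_t(C_t)\le F_t(A_t)$. Its recourse is $\Gamma=\sum_t|C_t\setminus C_{t-1}|$, where $C_0=\emptyset$.

Let $W$ be the total weight and $\Lambda$ the smallest positive value of $\mathrm{OPT}_t$. Put
$$L=1+\ln W,\qquad H=1+\log_2\frac{\max_tF_t(A_t)}{\Lambda},$$
with $H=1$ if the optimum stays zero. The algorithm needs none of these quantities in advance.

**Theorem 3.1 (Lossless conversion).** *Let $1\le s\le k$. There is a deterministic online algorithm that, for every stream and every sequence of reference solutions, maintains at most $k+s$ centers with*
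$$F_t(C_t)\le F_t(A_t)\quad\text{for all }t,\qquad \Gamma=O\!\left(\frac{k^3}{s}L^2(H+L)\right).$$
*It uses a number of arithmetic operations polynomial in $n$, $k$, and $d$.*

**Corollary 3.2 (Exact preservation).** *Every offline $\alpha$-approximation for $k$-means yields an online algorithm with $k+1$ centers and cost at most $\alpha\,\mathrm{OPT}_t$ on every prefix. For unit weights and $\alpha\,\mathrm{OPT}_n/\Lambda\le n^{O(1)}$, its recourse is $O(k^3\log^3n)$.*

Table 1: Guarantees for $k$-means. The first two rows cover $m$ records during which the optimum at most doubles, and $\ell$ is the logarithmic aspect ratio (Anonymous, 2027, Table 1). The last two rows cover the whole stream.

| Result | Centers | Prefix quality | Recourse |
|---|---|---|---|
| Chan et al. (2025) | $k$ | $(1+\varepsilon)\alpha^2$ | $O(k+\alpha m\ell^2/\varepsilon^{14})$ |
| Anonymous (2027) | $k$ | $(1+\varepsilon)\alpha$ | $O(k\ell+\alpha m\ell/\varepsilon^5+m\ell^2)$ |
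| Theorem 3.1 | $k+s$ | $\alpha$ | $O(k^3L^2(H+L)/s)$ |
| Theorem 6.1 | $k+s$ | $1$ | $\Omega(k^3\log n/s)$ |

**Comparison.** The earlier conversions use exactly $k$ centers and, combined with coresets, have better dependence on $k$ for fixed $\varepsilon$. A lossless conversion must give up both advantages. Theorem 6.1 rules out nearly linear recourse. With no spare center, $k-1$ remote points followed by $1,2,3,\dots$ force a new optimal center at every step.

## 4 SPARE-CENTER SELECTION

A spare center should either save a substantial cost or reveal why it cannot. Define
$$\operatorname{gain}_I(S\mid C)=F_I(C)-F_I(C\cup S),\qquad \operatorname{gain}_t=\operatorname{gain}_{[1,t]}.$$
Each record contributes a nonnegative amount, so gain is monotone in $I$. In particular, a saving never expires. Gain is also subadditive in $S$.

For a center set $Y$, let $Y(\tau)$ be the center nearest to $p_\tau$, with fixed tie-breaking. The cluster of $y$ consists of the indices $\tau$ with $Y(\tau)=y$. Let $\omega_y(a)$ be its weight within $[1,a]$.

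**Nets.** Fix a time $a$ and a parameter $\rho>0$. Scan the centers with $\omega_y(a)>0$ in order of nonincreasing weight, and put $D_y=\sqrt{\rho/\omega_y(a)}$. If an existing *leader* is within distance $2D_y$, then $y$ follows the first such leader. Otherwise $y$ becomes a leader and follows itself. The *group* of a leader is the union of its followers' clusters. We call this structure the $(a,\rho)$-net of $Y$. The radii are nondecreasing along the scan, so the closed balls of radius $D_u$ around the leaders $u$ are disjoint.

**Candidates.** The conversion stores a list of earlier reference solutions, called *bases*. The candidates for $Y$ at time $t$ are:

1. All points seen so far and all centers of stored bases.
2. For each $y\in Y$, the means of all prefixes and suffixes of its current cluster, sorted along an approximate principal direction. This is a unit vector $e$ with $e^\top\Sigma_ye\ge\|\Sigma_y\|/2$, where $\Sigma_y=\sum_{\tau\le t:\,Y(\tau)=y}w_\tau(p_\tau-y)(p_\tau-y)^\top$.
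3. The mean of every nonempty intersection of a time interval in $[1,t]$ with a group of an $(a,\rho)$-net of $Y$, over all $a\le t$ and $\rho>0$.

**Theorem 4.1 (Saturation certificate).** *The candidates can be listed in polynomial time. If none has gain greater than $G$ over $Y$ at time $t$, then:*

*(a) Every nonempty $I\subseteq[1,t]$ inside the cluster of $y\in Y$ satisfies $w(I)\|\mu(I)-y\|^2\le4LG$.*

*(b) Every stored base $X$ satisfies $\operatorname{gain}_t(X\mid Y)\le kG$.*

*(c) Every intersection $I$ in item 3, with leader $u$, satisfies*
$$w(I)\|\mu(I)-u\|^2\le G+F_I(\{u\})-F_I(Y).$$

**Proof idea.** If no threshold cut along the principal direction saves more than $G$, a harmonic sum bounds $\|\Sigma_y\|$ by $4LG$. This controls every subset of the cluster, including its intersections with the clusters of solutions that have not yet arrived. Appendix A gives the proof.

## 5 CONVERSION AND RECOURSE ANALYSIS

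The conversion keeps its output until the reference solution beats it.

> **Algorithm 1: Lossless conversion, at time $t$**
>
> 1. If at most $k$ distinct locations have appeared, output them.
> 2. Otherwise, if $F_t(C_{t-1})\le F_t(A_t)$, output $C_{t-1}$.
> 3. Otherwise *refresh*:
>    - Let $B$ minimize $F_t$ among $A_t$ and all stored bases. Store $B$.
>    - Set $C\leftarrow B$. Repeat $s$ times: add to $C$ a candidate for $C$ of largest gain.
>    - Output $C_t=C$.

The *slack* of a refresh is $F_t(B)-F_t(C_t)$. All slacks lie in $O(H+L)$ dyadic ranges, and each refresh introduces at most $2k$ centers. Theorem 3.1 therefore reduces to the following count.

**Theorem 5.1 (Refreshes at one scale).** *For every $\gamma>0$, Algorithm 1 makes $O(k^2L^2/s)$ refreshes with slack in $[\gamma,2\gamma)$.*

**Potential.** Each such refresh passes through a set whose candidates all have gain at most $G=2\gamma/s$. Let $V$ be the last of these sets. The potential is the cost of the current base minus the cost of $V$. By the certificate, it starts at $\widetilde O(k^2G)$, however large the clustering cost is. Whenever one of these outputs is overtaken, changing the base lowers the potential by at least $\gamma$.

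**Growth between refreshes.** New records can raise the potential. We divide time into $O(kL)$ windows, in each of which the relative growth of the clusters of $V$ sums to at most one. Within a window, we merge nearby clusters using a net. The leaders' balls are disjoint, so each center of a base is counted for at most one leader. This packing limits the increase to $\widetilde O(kG)$ per window, plus $\gamma/2$ per refresh. The total budget is $\widetilde O(k^2G)$, which pays for $\widetilde O(k^2/s)$ refreshes. Appendix B gives the proof.

## 6 THE COST OF LOSSLESS CONSISTENCY

The analysis allows about $k^2/s$ refreshes as the data double, with about $k$ new centers at each. Both can be necessary at once.

**Theorem 6.1 (Cubic barrier).** *There is an absolute constant $c_0$ such that the following holds for $k\ge128$, $1\le s\le k/4$, and $n\ge k^{c_0}$. There is a Euclidean stream of at most $n$ unit-weight points on which every trajectory with $|C_t|\le k+s$ and $F_t(C_t)\le\mathrm{OPT}_t$ for all $t$ has*
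$$\Gamma=\Omega\!\left(\frac{k^3}{s}\log n\right).$$
*The ratio of the final optimum to $\Lambda$ is $n^{O(1)}$. The trajectory may depend on the entire stream.*

Each point has one cross-polytope vertex in each of many orthogonal components. Every component defines a clustering, and initially all are equally good. A batch of relative size $\Theta(s/k^2)$ stretches one component and erases the components favored earlier. A dual certificate shows that a spare center saves only $O(1/k^2)$ per point, too little to offset the favored clustering's lead. Every batch therefore forces $\Omega(k)$ centers' worth of mass into a new component. The proof is in Appendix C.

## 7 PRESCRIBED FACILITIES

Algorithm 1 relies on placing centers at means. Now suppose centers must belong to a known set $\mathcal F$ of $f\ge k$ facilities in a metric space, and distances are raised to a power $z\ge1$. Define $F_t$, $\mathrm{OPT}_t$, and gain accordingly.

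**Theorem 7.1 (Threshold at $2k+1$).**

*(a) For all positive integers $k,R$ and all $z\ge1$, there is an instance with nonzero distances in $\{1,2\}$, $kR$ facilities, and $n=kR(R+1)$ unit demands on which every trajectory with $|C_t|\le2k$ and $F_t(C_t)\le\mathrm{OPT}_t$ for all $t$ has $\Gamma\ge R=\Omega(\sqrt{n/k})$.*

*(b) Suppose all costs $w_t\operatorname{dist}(p_t,c)^z$ are integers, and $F_n(\{c\})\le M$ for all $c\in\mathcal F$, where $M\ge1$. For $k<s\le2k$, a randomized online algorithm with $k+s$ centers always satisfies $F_t(C_t)\le\mathrm{OPT}_t$. On every stream fixed in advance,*
$$\mathbb E\,\Gamma=O\!\left(\frac{k^3}{s-k}\log(2f)\log(2M)\right).$$

If every $k$-set falls behind the optimum by more than $g$ in each of two successive stages, then every $k$-set can save more than $2g$ by adding two past optima. Some $s$ of those $2k$ facilities save more than $(s/k)g$. The available saving thus grows geometrically once $s>k$. The algorithm in (b) enumerates all $k$-sets, so it is polynomial only for fixed $k$. Appendix D proves both parts.

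## 8 CONCLUSION

One spare center removes the accuracy parameter from consistent Euclidean $k$-means, in every dimension and for every solver. The optimal recourse with $s\le k/4$ spare centers is $k^3/s$ up to logarithmic factors, and prescribed facilities raise the required number of centers to $2k+1$. A factor $\log^2n$ separates our Euclidean bounds. The threshold for continuous Euclidean $k$-median remains open.

## A PROOF OF THE SATURATION CERTIFICATE

We use two elementary facts. For nonempty $I$ and any points $c,y$,
$$F_I(\{c\})-F_I(\{y\})=w(I)\|c-y\|^2+2w(I)\langle\mu(I)-y,\,y-c\rangle.\tag{1}$$
The minimum over $c$ is $-w(I)\|\mu(I)-y\|^2$, attained at $c=\mu(I)$. Also, for any ordered list of distinct records,
$$\sum_j\frac{w_j}{w_1+\dots+w_j}\le1+\ln\frac{W}{w_1}\le L.\tag{2}$$

*Proof of Theorem 4.1.* For (a), choose the sign of $e$ so that $\sum w_\tau\langle p_\tau-y,e\rangle_+^2\ge\|\Sigma_y\|/4$, where the sum is over the cluster. List its positive projections as $x_1\ge x_2\ge\cdots$, with weights $w_1,w_2,\dots$. By (1), the mean of the first $j$ records has gain at least $(w_1+\dots+w_j)x_j^2$. This is at most $G$, so (2) gives $\|\Sigma_y\|\le4LG$. For every subset $I$ of the cluster and every unit vector $e'$, Cauchy–Schwarz gives
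$$w(I)\langle\mu(I)-y,e'\rangle^2\le\sum_{\tau\in I}w_\tau\langle p_\tau-y,e'\rangle^2\le\|\Sigma_y\|.$$

Part (b) follows from subadditivity. For (c), the point $\mu(I)$ is a candidate, so
$$G\ge F_I(Y)-F_I(\{\mu(I)\})=F_I(Y)-F_I(\{u\})+w(I)\|\mu(I)-u\|^2.$$

It remains to list the candidates. For fixed $a$, the net depends on $\rho$ only through its comparisons with the $O(|Y|^2)$ numbers $\omega_y(a)\|y-u\|^2/4$. Hence item 3 has polynomial size. For item 2, we may assume $\Sigma_y\ne0$. Since $\|\Sigma_y\|\ge\operatorname{tr}(\Sigma_y)/n$, some nonzero residual $p_\tau-y$ has squared cosine at least $1/n$ with a top eigenvector. Run $O(\log n)$ power iterations from every residual and keep the best Rayleigh quotient. This yields the required direction. ∎

## B PROOF OF THE MAIN THEOREM

Fix $\gamma>0$. Let $t_1<\dots<t_r$ be the refreshes with slack in $[\gamma,2\gamma)$, with bases $B_1,\dots,B_r$. Put
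$$K=2k,\qquad G=2\gamma/s,\qquad\lambda=4LG,\qquad Q=K\lambda.$$
Then $2\gamma\le kG\le Q/8$.

At time $t_i$, one of the $s$ greedy steps gains at most $G$. Let $Y_i$ be the set just before that step. Theorem 4.1 applies to $Y_i$ at time $t_i$, and
$$B_i\subseteq Y_i,\qquad|Y_i|\le K,\qquad\operatorname{gain}_{t_i}(Y_i\mid B_i)\le kG.\tag{3}$$

Let $V=Y_r$, with clusters $P_v\subseteq[1,t_r]$. From now on, $\omega_v$ refers to these clusters. Define
$$\Delta_I(X)=F_I(X)-F_I(V),\qquad\Phi_i=\Delta_{[1,t_i]}(B_i).$$
For $I\subseteq P_v$, a point $c$, and $S=w(I)\|c-v\|^2$, identity (1) and Theorem 4.1(a) give $|\Delta_I(\{c\})-S|\le2\sqrt{\lambda S}$. Thus
$$S/2-2\lambda\le\Delta_I(\{c\})\le2S+\lambda.\tag{4}$$

**Lemma B.1 (Displacement).** *Let $I\subseteq P_v\cap[1,t_i]$ meet at most $m$ clusters of a center set $X$ and at most $m'$ clusters of $Y_i$. Then $\Delta_I(Y_i)\le m'\lambda$ and*
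$$\sum_{\tau\in I}w_\tau\|X(\tau)-v\|^2\le2\operatorname{gain}_I(Y_i\mid X)+(2m'+4m)\lambda.$$
*In particular, $\sum_{\tau\in I}w_\tau\|Y_i(\tau)-v\|^2\le6Q$.*

*Proof.* On the part of $I$ served by one center of $Y_i$, replacing that center by $v$ saves at most $\lambda$. This follows from (1) and Theorem 4.1(a) for $Y_i$. Summing gives the first claim, and hence $\Delta_I(X)\le\operatorname{gain}_I(Y_i\mid X)+m'\lambda$. Now apply the left side of (4) to the part of $I$ served by each center of $X$, and sum. The last claim is the case $X=Y_i$. ∎

Measure growth by the clock
$$\phi(t)=\sum_{\tau\le t}\frac{w_\tau}{\omega_{V(\tau)}(\tau)}.$$
By (2), $\phi(t_r)\le KL$. For $a\le b\le t_r$,
$$\sum_{v:\,\omega_v(b)>0}\frac{\omega_v(b)-\omega_v(a)}{\omega_v(b)}\le\phi(b)-\phi(a).\tag{5}$$

**Lemma B.2 (Earlier bases).** *If $X$ is the base of any refresh at a time $t<t_i$, then*
$$0\le\operatorname{gain}_t(Y_i\mid X)\le\Delta_{[1,t]}(X)-\Phi_i+2Q+12Q\big(\phi(t_i)-\phi(t)\big).$$

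*Proof.* Lemma B.1 gives $\omega_v(t_i)\operatorname{dist}(v,Y_i)^2\le6Q$. Serve $P_v\cap(t,t_i]$ by the center of $Y_i$ nearest to $v$. By (4) and (5),
$$\Delta_{(t,t_i]}(Y_i)\le12Q\big(\phi(t_i)-\phi(t)\big)+Q.$$
By the definitions,
$$\operatorname{gain}_t(Y_i\mid X)=\Delta_{[1,t]}(X)-\Delta_{[1,t_i]}(Y_i)+\Delta_{(t,t_i]}(Y_i)+\operatorname{gain}_t(X\mid Y_i).$$
The last term is at most $kG$ by Theorem 4.1(b) and monotonicity. By (3), $\Delta_{[1,t_i]}(Y_i)\ge\Phi_i-kG$. Finally, $2kG\le Q$. ∎

A *window* is a maximal interval $[a,b]\subseteq[1,t_r]$ on which $\lfloor2\phi\rfloor$ is constant. There are at most $2KL+1$ windows. Fix one, and take the $(a,32Q)$-net of $V$.

**Lemma B.3 (Packing).** *Let $|X|\le k$, and suppose $\operatorname{gain}_a(Y_i\mid X)\le8Q$ for some $i$ with $t_i\ge a$. For each leader $u$, put $E_u=\omega_u(a)\operatorname{dist}(u,X)^2$. Then $\sum_uE_u\le76Q$.*

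*Proof.* Let $I_u=P_u\cap[1,a]$ and $g_u=\operatorname{gain}_{I_u}(Y_i\mid X)$. Then $\sum_ug_u\le8Q$. Lemma B.1 gives
$$\sum_{\tau\in I_u}w_\tau\|X(\tau)-u\|^2\le2g_u+6Q,\qquad\sum_{\tau\in I_u}w_\tau\|Y_i(\tau)-u\|^2\le6Q.$$
If $g_u\ge Q$, the first inequality gives $E_u\le8g_u$.

Otherwise both sums are at most $8Q=\omega_u(a)D_u^2/4$. By Markov's inequality, the records of $I_u$ for which both $X(\tau)$ and $Y_i(\tau)$ lie within distance $D_u$ of $u$ have weight at least $\omega_u(a)/2$. Let $m_u$ and $m_u'$ count the centers of $X$ and $Y_i$ in this ball. Applying Lemma B.1 to these records alone gives
$$E_u\le4g_u+(4m_u'+8m_u)\lambda.$$
The balls are disjoint, so $\sum_um_u\le K$ and $\sum_um_u'\le K$. Over both cases, $\sum_uE_u\le8\cdot8Q+12Q$. ∎

By (5), every cluster receiving a record in $(a,b]$ has $\omega_v(a)>\omega_v(b)/2>0$. Hence each such record $\tau$ belongs to the group of a leader $u(\tau)$. For $J\subseteq(a,b]$, define
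$$x(J)=\sum_{\tau\in J}\frac{w_\tau}{\omega_{V(\tau)}(a)},\qquad\kappa(J)=\sum_{\tau\in J}w_\tau\big(\|p_\tau-u(\tau)\|^2-\|p_\tau-V(\tau)\|^2\big),$$
and let $\psi(J)=2\kappa(J)+760Q\,x(J)$. All three functions are additive and nonnegative.

Equation (5) gives $x((a,b])\le1$. A follower $v$ of $u$ satisfies $\|u-v\|^2\le128Q/\omega_v(a)$. Applying (4) to each cluster gives $\kappa((a,b])\le256Q+Q$. Therefore
$$\psi((a,b])\le1274Q.\tag{6}$$

**Lemma B.4 (Loss on an interval).** *Under the hypotheses of Lemma B.3, every interval $J\subseteq(a,b]$ satisfies $\Delta_J(X)\le\gamma/4+\psi(J)$.*

*Proof.* Let $J_u$ be the part of $J$ in the group of $u$, ignoring empty parts. Put $S_u=w(J_u)\operatorname{dist}(u,X)^2$. A leader is at least as heavy as its followers, so $S_u\le x(J_u)E_u$. Theorem 4.1(c) for $V$ gives
$$w(J_u)\|\mu(J_u)-u\|^2\le G+\kappa(J_u).$$
Serve $J_u$ by the center of $X$ nearest to $u$. By (1),
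$$\Delta_{J_u}(X)\le\kappa(J_u)+S_u+2\sqrt{S_u\big(G+\kappa(J_u)\big)}\le2\kappa(J_u)+2S_u+2\sqrt{GS_u}.$$
Sum over $u$, using Lemma B.3 and Cauchy–Schwarz:
$$\Delta_J(X)\le2\kappa(J)+152Q\,x(J)+2\sqrt{76GQ\,x(J)}.$$
The last term is at most $G/8+608Q\,x(J)$, and $G/8\le\gamma/4$. ∎

*Proof of Theorem 5.1.* Call $i<r$ *interior* if $t_i$ and $t_{i+1}$ lie in the same window, and *crossing* otherwise.

There are at most $2KL$ crossing indices. Lemma B.2, applied to $B_i$ and $Y_{i+1}$, gives
$$\Phi_{i+1}-\Phi_i\le2Q+12Q\big(\phi(t_{i+1})-\phi(t_i)\big).$$
Their total contribution is at most $16QKL$.

Let $i$ be interior. Let $t'\in(t_i,t_{i+1}]$ be the next refresh of any slack, let $B'$ be its base, and put $\Phi'=\Delta_{[1,t']}(B')$. The refresh test and monotonicity of gain give
$$F_{t'}(B')\le F_{t'}(A_{t'})<F_{t'}(C_{t_i})\le F_{t'}(B_i)-\gamma.$$
By (3), Lemma B.4 applies to $B_i$. Hence
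$$\Phi'\le\Phi_i+\Delta_{(t_i,t']}(B_i)-\gamma\le\Phi_i-\tfrac34\gamma+\psi((t_i,t']).\tag{7}$$
We claim that
$$\Phi_{i+1}\le\Phi'+\tfrac14\gamma+\psi((t',t_{i+1}]).\tag{8}$$
This is immediate if $\Phi_{i+1}\le\Phi'$. Otherwise $t'<t_{i+1}$. The clock advances by less than $1/2$ in a window, so Lemma B.2 gives $\operatorname{gain}_{t'}(Y_{i+1}\mid B')\le8Q$. Thus Lemma B.4 applies to $B'$. Since $B'$ is a stored base, $F_{t_{i+1}}(B_{i+1})\le F_{t_{i+1}}(B')$, and (8) follows.

Together, (7) and (8) give $\Phi_{i+1}-\Phi_i\le-\gamma/2+\psi((t_i,t_{i+1}])$. By (6), the $\psi$ terms sum to $O(QKL)$ over all interior indices.

Finally, (3) and Lemma B.1 give $\Phi_1\le kG+K^2\lambda=O(QK)$, while $B_r\subseteq V$ gives $\Phi_r\ge0$. Telescoping bounds the number of interior indices by $O(QKL/\gamma)=O(k^2L^2/s)$. This also absorbs the crossing indices, since $s\le k$. ∎

*Proofs of Theorem 3.1 and Corollary 3.2.* Every branch of Algorithm 1 is lossless and outputs at most $k+s$ centers. The first branch introduces at most $k$ centers in total.

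At a refresh, $F_t(B)\ge\mathrm{OPT}_t\ge\Lambda$. The location of the costliest record is a candidate, so the slack is at least $\Lambda/n\ge\Lambda/W$. It is at most $F_t(A_t)$. The slacks therefore occupy $O(H+L)$ dyadic ranges. Apply Theorem 5.1 to each range and charge $2k$ per refresh. The running time follows from Theorem 4.1. For the corollary, let $A_t$ be the solver's output and take $s=1$. ∎

## C PROOF OF THE CUBIC BARRIER

Let $h$ be the power of two with $2h\le k<4h$. Then $h\ge64$ and $s<h$. Put
$$\theta=\frac6h,\qquad\eta=\frac{48s}{h^2}<1,\qquad r=\left\lfloor\frac{\ln n}{4\eta}\right\rfloor.$$

Let $q$ be the least power of two with $q\ge\max(r,2h)$. Fix a map from $\mathbb F_q$ onto $\{\pm e_1,\dots,\pm e_h\}\subset\mathbb R^h$ with fibers of equal size. Evaluate each polynomial of degree at most three at $r$ fixed distinct field elements, and apply this map to the values. Let $\mathcal Z$ list the resulting vectors and their negatives, with multiplicity, so $|\mathcal Z|=2q^4$.

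A uniform member $\xi=(\xi_1,\dots,\xi_r)\in(\mathbb R^h)^r$ of $\mathcal Z$ is symmetric under negation. Its components are uniform and four-wise independent. In particular, $\mathbb E\langle\xi,v\rangle^2=\|v\|^2/h$.

**Lemma C.1 (Coordinate directions are extremal).** *For every $v\in(\mathbb R^h)^r$,*
$$\mathbb E\big(\langle\xi,v\rangle^2-1+\theta\big)_+\le\frac{\theta+(\|v\|^2-1)_+}{h}.$$

*Proof.* Since $(\nu X^2-1+\theta)_+\le(X^2-1+\theta)_++(\nu-1)_+X^2$, it suffices to treat unit $v$. Put $X_j=\langle\xi_j,v_j\rangle$, $X=\sum_jX_j$, $a=\|v\|_\infty$, and $b=1-a^2$.

*Case 1: $b\ge2\theta$.* Define
$$U=\sum_jX_j^2,\qquad R=\sum_{i<j}X_iX_j,\qquad T=\sum_{i<j}X_i^2X_j^2.$$
Four-wise independence gives
$$\mathbb ER^2=\mathbb ET=\frac{1-\sum_j\|v_j\|^4}{2h^2}\le\frac{1-a^4}{2h^2}\le\frac b{h^2}.$$
Since $|X_j|\le a$, we have $U^2\le a^2U+2T$, and so $(U-a^2)_+^2\le2T$. Using $X^2=U+2R$,
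$$\mathbb E(X^2-a^2)_+^2\le4\,\mathbb ET+8\,\mathbb ER^2\le12b/h^2.$$
For $c>0$, we have $(y-c)_+\le y_+^2/(4c)$. Take $y=X^2-a^2$ and $c=b-\theta\ge b/2$. The required expectation is at most $6/h^2=\theta/h$.

*Case 2: $b<2\theta$.* Write $v=ae+v'$, where $e$ is a signed coordinate vector, $v'\perp e$, and $\|v'\|^2=b$. Then $X=a\chi+Z$, where $\chi=\langle\xi,e\rangle\in\{0,\pm1\}$ and $Z=\langle\xi,v'\rangle$.

The event $\chi\ne0$ has probability $1/h$. Conditioned on either nonzero value, the component containing $e$ contributes nothing to $Z$. Hence $Z$ has conditional mean zero and conditional second moment at most $b/h$. The inequality $y_+\le(y+c)^2/(4c)$ with $c=\theta+b$ gives, on this event,
$$(X^2-1+\theta)_+\le Z^2+(\theta-b+2a\chi Z)_+\le Z^2+\frac{(\theta+a\chi Z)^2}{\theta+b}.$$
The conditional expectation is at most
$$\frac bh+\frac{\theta^2+b/h}{\theta+b}=\theta+\frac bh-b\,\frac{\theta-1/h}{\theta+b}\le\theta+\frac bh-\frac{5b}{18}.$$
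When $\chi=0$, we have $(Z^2-1+\theta)_+\le Z^4/(4(1-\theta))\le Z^4/2$. Four-wise independence gives $\mathbb EZ^4\le b^2/h+3b^2/h^2\le2b^2/h$. The total expectation is therefore at most
$$\frac1h\left[\theta+b\left(\frac1h+b-\frac5{18}\right)\right]\le\frac\theta h,$$
because $1/h+b<13/64<5/18$. ∎

*Proof of Theorem 6.1.* **The stream.** Let $\Theta_0$ be the identity. For $1\le i\le r$, let $\Theta_i$ multiply component $j$ by $0$ if $j<i$, by $\sqrt2$ if $j=i$, and by $1$ if $j>i$. Define
$$m_0=\lceil1/\eta\rceil,\qquad m_i=\lceil\eta M_{i-1}\rceil,\qquad M_i=m_0+\dots+m_i.$$
Then $m_1\le\dots\le m_r$. For $i=0,\dots,r$, batch $i$ contains $m_i$ copies of $\Theta_i\xi$ for every $\xi\in\mathcal Z$. Let $S$ be the sum of squared norms of all batch points. Before the batches, insert $k-2h$ remote points, at distance greater than $2\sqrt S$ from each other and from all batch points.

Since $m_i\le2\eta M_{i-1}$ for $i\ge1$, we have $M_r\le(2/\eta)e^{2\eta r}\le k^2\sqrt n$. Also $q=O(k^2\ln n)$. The length is $O(k^{10}\sqrt n\ln^4n)$, which is at most $n$ when $c_0$ is large. Distinct points are at distance at least $\sqrt2-1$, so $\Lambda=\Omega(1)$. Every prefix optimum is at most $S\le n(r+1)$.

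Fix $i\ge1$ and consider the end of batch $i$. The output costs at most $S$, so every point is within $\sqrt S$ of its center. Each remote point thus has a center that serves no other point. Let $C^{(i)}$ be the remaining centers, so $|C^{(i)}|\le2h+s$. Define the benefit
$$\mathcal B(C)=\sum_{j=0}^im_j\,\mathbb E\max_{c\in C}\big(2\langle\Theta_j\xi,c\rangle-\|c\|^2\big).$$
The cost of $C$ on these batches is a constant minus $|\mathcal Z|\,\mathcal B(C)$. Compare the output with the $k$ centers consisting of the remote points and the $2h$ signed coordinate vectors of component $i$. This gives
$$\mathcal B(C^{(i)})\ge M_{i-1}+(2\sqrt2-1)m_i.\tag{9}$$

**The dual bound.** Let $u(c)=c/\|c\|$, using a fixed unit vector when $c=0$. Then $2\langle p,c\rangle-\|c\|^2\le\langle p,u(c)\rangle_+^2$. For every threshold $\beta\ge0$,
$$\max_c\big(2\langle p,c\rangle-\|c\|^2\big)\le\beta+\sum_c\big(\langle p,u(c)\rangle_+^2-\beta\big)_+.$$
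Use $\beta=1-\theta$ on the batches before $i$, and $\beta=0$ on batch $i$. By symmetry and Lemma C.1, the expected summand for a center with direction $u=(u_1,\dots,u_r)$ is at most:

- $\theta/(2h)$ on batch $0$;
- $(\theta+\|u_j\|^2)/(2h)$ on batch $j$, for $1\le j<i$;
- $\|\Theta_iu\|^2/(2h)=\big(1+\|u_i\|^2-\sum_{1\le j<i}\|u_j\|^2\big)/(2h)$ on batch $i$.

After weighting the batches, $\|u_j\|^2$ has coefficient $(m_j-m_i)/(2h)\le0$ for $1\le j<i$. Dropping these terms and using $|C^{(i)}|\le2h+s$ gives
$$\mathcal B(C^{(i)})\le M_{i-1}+m_i+\frac s{2h}(\theta M_{i-1}+m_i)+\frac{m_i}{2h}\sum_{c\in C^{(i)}}\|u_i(c)\|^2.$$
Here $s\theta M_{i-1}/(2h)=\eta M_{i-1}/16\le m_i/16$ and $s/(2h)\le1/2$. Combining with (9),
$$\sum_{c\in C^{(i)}}\|u_i(c)\|^2\ge2h\left(2\sqrt2-2-\frac9{16}\right)\ge\frac h2.$$

Each center satisfies $\sum_i\|u_i(c)\|^2=1$. Summing over $i$ shows that the trajectory uses at least $rh/2=\Omega(k^3\log n/s)$ distinct centers. ∎

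## D PROOF OF THE FINITE-FACILITY THRESHOLD

*Proof of Theorem 7.1(a).* The facilities are the pairs $(i,j)\in[k]\times[R]$. A demand is at distance $1$ from the facilities that *cover* it, and all other nonzero distances are $2$. This is a metric, and minimizing cost is equivalent to maximizing the number of covered demands.

In round $j$, insert the following for every $i\in[k]$:

- $j$ shared demands, covered by all $(i,j')$ with $j'\ge j$;
- $j$ private demands, covered only by $(i,j)$.

Let $N_j$ count the shared demands through round $j$. At the end of that round, the $k$ facilities $(i,j)$ cover $N_j+kj$ demands.

Suppose $|C|\le2k$ and $C$ has no facility with second coordinate $j$. Let $q$ count the indices $i$ for which $C$ contains no $(i,j')$ with $j'>j$. Then $C$ misses at least $qj$ shared demands. It has at most $k+q$ facilities with second coordinate below $j$, each covering at most $j-1$ private demands. Its coverage is at most
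$$N_j-qj+(k+q)(j-1)<N_j+kj.$$
Hence the trajectory uses a facility with second coordinate $j$ for every $j\in[R]$. ∎

The same example applies to Euclidean $k$-means with prescribed facilities. Represent facilities by basis vectors, and each demand $p$ by the indicator vector of the facilities covering it. Its squared distance to a facility is $\|p\|^2-1$ if covered and $\|p\|^2+1$ otherwise.

*Proof of Theorem 7.1(b).* The algorithm runs in stages, each with an integer threshold $g$, initially zero. It maintains the following invariant: at the start of a stage, every $k$-set $B\subseteq\mathcal F$ has a set $S(B)$ of at most $s$ facilities with gain at least $g$ over $B$. Initially $S(B)=\emptyset$.

At the start of a stage, order all $k$-sets uniformly at random. At each time $t$, discard the sets with $F_t(B)>\mathrm{OPT}_t+g$. Output $B\cup S(B)$ for the first surviving $B$. By monotonicity of gain, its cost is at most $\mathrm{OPT}_t$. If no set survives, start a new stage at the same time $t$. A current optimum survives this first step, so an output always exists.

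Use each threshold for two stages. After both end, fix any $k$-set $B$. It was discarded at some time $t$ of the second stage. Let $A$ be optimal at time $t$. In turn, $A$ was discarded at some time $t'\le t$ of the first stage. Let $A'$ be optimal at time $t'$. Integrality gives $\operatorname{gain}_{t'}(A'\mid A)\ge g+1$, and so
$$F_t(A\cup A')\le F_t(A)-(g+1)\le F_t(B)-2(g+1).$$
Thus $A\cup A'$ has gain at least $2(g+1)$ over $B$.

Choose a uniformly random subset of $A\cup A'$ of size $\min(s,|A\cup A'|)$. It contains each record's best facility in $A\cup A'$ with probability at least $s/(2k)$. Some such subset therefore has gain at least $(s/k)(g+1)$. Take it as $S(B)$. The invariant now holds for the next threshold $\lceil(s/k)(g+1)\rceil$.

No gain exceeds $M$, and $\ln(s/k)\ge(s-k)/(2k)$. Hence there are $O(k\log(2M)/(s-k))$ stages. Their boundaries and discard times do not depend on the random orders.

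Within a stage, list the $k$-sets by discard time, placing undiscarded sets last. The $j$th set from the end can be used only if it precedes the last $j-1$ sets in the random order. This has probability $1/j$. The expected number of sets used in the stage is therefore at most $1+k\ln f$. Each is used on one interval of time and introduces at most $3k$ centers. Multiplying these bounds proves the claim. ∎
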